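# When Is the Causal Bias of a Continuous Treatment Identifiable? A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Detommaso et al. (2021) split the slope of a regression on a continuous treatment into the average partial effect on the treated and a causal bias. Their criterion characterizes valid covariate adjustment, under which the bias is zero. In all other cases, their formula for the bias requires a fully specified structural model. We characterize every case in which the effect, and hence the bias, is determined by the data. Our criterion applies to any acyclic graph with hidden confounders and any conditioning set, which may include mediators, colliders and the outcome. It can be checked in linear time. When it holds, we express the bias through the observed density, without assuming invertible or monotone mechanisms. When it fails, even all experiments together do not determine the bias. We also settle identification for every higher derivative, and find that only the first can be identifiable when the finite contrasts are not.

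## 1 Introduction

Let $X$ be a continuous treatment, $Y$ an outcome and $O$ a vector of covariates. The slope of a predictive model decomposes as

$$
\underbrace{\nabla_x\mathbb E[Y\mid x,o]}_{\mathcal A(x,o)}=\underbrace{\mathbb E[\nabla_xY^x\mid x,o]}_{\mathcal C(x,o)}+\mathcal B(x,o), \tag{1}
$$

where $Y^x$ is the potential outcome, $\mathcal C$ the average partial effect on the treated, and $\mathcal B$ the causal bias. Detommaso et al. (2021) give a complete criterion for identification by covariate adjustment and show that it implies $\mathcal B=0$. They also compute $\mathcal B$ from known structural equations that are invertible in their noise.

Consider patients who take a given dose of a drug and report a headache, which either the drug or the disease may cause. What would a slightly higher dose have done for these patients? Adjustment cannot answer this, because the headache is a consequence of the outcome. One can fit a structural model and compute the bias in it, but another model with the same fit might give a different answer.

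We determine exactly when this can happen. The only obstruction is confounding at a node where a causal path to the outcome separates from a directed path to the conditioning variables. The bias can therefore be identifiable even when confounding, overcontrol and selection are all present.

### 1.1 Related Work

The criterion of Detommaso et al. (2021) is a reformulation of the adjustment criterion of Shpitser et al. (2010). Beyond adjustment, complete methods exist for the effect of treatment on the treated (Shpitser & Pearl, 2009) and for general counterfactuals (Shpitser & Pearl, 2007; Correa et al., 2021). They concern finite changes of the treatment and do not decide our question. Finite contrasts are never identifiable when a mediator, the outcome, or a descendant of either is conditioned on, whereas $\mathcal C$ often is.

With pretreatment covariates, $\mathcal C$ is the local average response of Altonji & Matzkin (2005). The closest results on post-treatment conditioning treat two particular structures. Hoderlein & Mammen (2007) identify the mean derivative given a scalar outcome in one unconfounded equation, without monotonicity. Kasy (2022) shows that this fails given a vector of outcomes. Other work identifies derivatives or entire counterfactuals by assuming monotone or bijective mechanisms (Chesher, 2003; Nasr-Esfahany et al., 2023; De Sousa Ribeiro et al., 2025). We know of no earlier necessary and sufficient condition for identifying $\mathcal C$ with a general graph and conditioning set.

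Our formula builds on the Hoderlein–Mammen identity and the district factorization of Tian & Pearl (2002). Giving different districts different values of one variable is the idea behind the recanting district criterion (Shpitser, 2013). Our counterexamples are smooth relatives of the parity constructions of Shpitser & Pearl (2006).

### 1.2 Preliminaries

The measured variables $\mathcal V$ follow a structural causal model

$$
V_j=f_j(V_{\mathrm{Pa}(j)},U_{\mathcal L},U_j).
$$

The noises $U_j$ and the components of the hidden vector $U_{\mathcal L}$ are mutually independent. The graph $\mathcal G$ has acyclic directed edges, which specify the parents, and bidirected edges. Two mechanisms may use the same component of $U_{\mathcal L}$ only if a bidirected edge joins their nodes. A mechanism may ignore some of its arguments. Models with latent endogenous variables take this form after substituting their equations.

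The conditioning set is any $\mathcal O\subseteq\mathcal V\setminus\{X\}$. It may omit measured variables and may contain $Y$. We write $\mathcal W=\{X\}\cup\mathcal O$ and $W=(X,O)$. The outcome is scalar, and every other node has a fixed, arbitrary dimension. For multivariate $X$, all derivatives and shifts of $x$ refer to one fixed coordinate.

Let $\mathcal P$ be the set of nodes other than $X$ on directed paths from $X$ to $Y$. We assume $Y\in\mathcal P$, since otherwise $\mathcal C=0$.

**All graphical notions below refer to the subgraph induced by $\mathcal W\cup\{Y\}$ and its ancestors.** A *district* is a connected component of the bidirected edges of this subgraph, and $\mathrm{Ch}(i)$ is the set of children of $i$ in it. We fix a topological order.

A quantity is *identifiable* from a collection of distributions if any two admissible models with graph $\mathcal G$ that agree on those distributions also agree on the quantity, almost everywhere. Whenever $\mathcal A$ exists, it is a function of the observational distribution. By (1), identifying $\mathcal B$ is then the same as identifying $\mathcal C$.

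## 2 Identification, quantification and higher orders

This section (i) states the criterion, (ii) derives a formula for the effect and the bias, and (iii) treats higher derivatives and finite contrasts.

### 2.1 A characterization of identifiability of the causal bias

**Example 1.** Take the graph
$$
X\to M\to Y,\qquad X\leftrightarrow Y,\qquad X\to S\leftarrow Y,
$$
with $\mathcal O=\{M,S\}$. It has a hidden confounder, a conditioned mediator and a conditioned collider, each of which invalidates adjustment. We will see that $\mathcal B$ is nevertheless identifiable.

**Definition 2.1.** A *branching* $(\pi,i,\rho)$ consists of a directed path $\pi$ from $X$ to $Y$, a node $i$ on $\pi$, and a directed path $\rho$ from $i$ to a node of $\mathcal W$ that meets $\pi$ only at $i$. The path $\rho$ may have length zero. Let $a$ and $b$ be the successors of $i$ on $\pi$ and on $\rho$, when they exist. The branching is *confounded* if at least one of the following holds:

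1. $a$ and $b$ share a district;
2. $i$ and $a$ share a district;
3. $i\ne X$, and $i$ and $b$ share a district;
4. $i\ne X$, and $V_i$ is multivariate.

In Example 1 the districts are $\{X,Y\}$, $\{M\}$ and $\{S\}$. The nodes $i,a,b$ of any branching lie within $\{X,M,S\}$, $\{M,Y\}$ or $\{Y,S\}$. Hence no branching is confounded when $M$ is scalar.

**Assumption 2.2.** The admissible models are those with the following properties.

1. The nodes of $\{X\}\cup\mathcal P$ range over open boxes, possibly unbounded, with Lebesgue measure. The other nodes range over standard Borel spaces with $\sigma$-finite reference measures, and may be discrete.
2. Each $f_j(v_{\mathrm{Pa}(j)},u_{\mathcal L},U_j)$ has a density $p_j(v_j\mid v_{\mathrm{Pa}(j)},u_{\mathcal L})$ that is jointly measurable, positive and bounded.
3. For $j\in\mathcal P$, the map $f_j$ has a bounded continuous derivative with respect to its parents in $\{X\}\cup\mathcal P$.

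The noise may have any dimension, and no mechanism needs to be invertible.

**Theorem 2.3.** *Under Assumption 2.2, the following are equivalent.*

- *(a) $\mathcal C$ is identifiable from the observational distribution.*
- *(b) $\mathcal C$ is identifiable from the observational distribution together with the distributions under all interventions $do(V_I=v_I)$, $I\subseteq\mathcal V$.*
- *(c) There is no confounded branching.*

*If (c) fails, there are two smooth models, with every $f_j$ invertible in $U_j$, that agree on all these distributions and differ in both $\mathcal C$ and $\mathcal B$.*

*Proof.* See Appendix A.1. ∎

Thus, under (c), any admissible model with the correct graph and observational distribution gives the correct bias, even if its mechanisms are wrong. When (c) fails, the failure is not confined to special models.

**Corollary 2.4.** *Suppose that there is a confounded branching. Fix $\delta>0$ and any admissible model whose coordinates range over $(-1,1)$. There are two admissible models with different $\mathcal C$ whose observational and interventional distributions coincide and lie within total variation distance $\delta$ of those of the given model.*

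*Proof.* We interpolate mechanisms, as in Boeken et al. (2024). Let each node independently use, with probability $t$, its mechanism from one of the two models of Appendix A.1, and otherwise its given mechanism. Keep the hidden variables of the two sources independent. By (7) below, the two resulting mixtures have the same observational and interventional distributions. These lie within distance $|\mathcal V|t$ of the given ones. The difference between their values of $\tau$, defined in Appendix A.1, is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t>0$. ∎

**Remark 2.5.** (i) For $\mathcal O=\emptyset$, condition (c) says that $X$ shares a district with none of its children, which is the criterion of Shpitser & Pearl (2009). (ii) For $\mathcal O=\{Y\}$ the condition is the same, which extends the result of Hoderlein & Mammen (2007) to arbitrary graphs. (iii) Kasy's obstruction is the branching $Y\leftarrow X\to O$ with $Y\leftrightarrow O$.

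### 2.2 Quantification from the observed density

We group the mediators whose influence passes through a single node.

**Definition 2.6.** Give every node outside $\mathcal P$, including $X$, the label $\lambda(j)=*$. Then visit $\mathcal P$ in reverse topological order. If $j\notin\mathcal W\cup\{Y\}$ and all children of $j$ have the same label, give $j$ that label. Otherwise set $\lambda(j)=j$ and call $j$ an *exit*.

**Proposition 2.7.** *There is no confounded branching if and only if both of the following hold:*

- *(L1) every exit is scalar;*
- *(L2) for each $i\in\{X\}\cup\mathcal P$, any two nodes of $\{i\}\cup\mathrm{Ch}(i)$ that share a district have the same label.*

*These conditions can be checked in time linear in the number of nodes and edges.*

*Proof.* See Appendix A.2. ∎

Let $\mathcal N$ consist of the nodes of $\mathcal P$ that are not exits. Let $\mathcal Z$ consist of all other nodes, with values $z$, so that $\mathcal W\cup\{Y\}\subseteq\mathcal Z$. For each district $D$, define the observable factor

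$$
Q_D(v)=\prod_{j\in D}p(v_j\mid v_{<j}).
$$

A *chain* is a sequence $\mathbf r=(r_0,\dots,r_d)$ with $r_0=X$ and $r_d=Y$, in which $r_1,\dots,r_d$ are exits and each $r_{l-1}$ has a child labelled $r_l$. For $t\in\mathbb R^d$, form $Q_D^{\mathbf r,t}$ from $Q_D$ by the following operations, for $l=1,\dots,d$:

- if $D$ contains a child of $r_{l-1}$ labelled $r_l$, replace $v_{r_{l-1}}$ by $v_{r_{l-1}}+t_l$;
- if $r_l\in D$, integrate in that coordinate from the lower end of its range up to $v_{r_l}$.

Finally, put

$$
\Gamma_{\mathbf r}(t,z)=\int\prod_DQ_D^{\mathbf r,t}(v)\,dv_{\mathcal N},
\qquad
\dot\Gamma_{\mathbf r}(z)=\lim_{N\to\infty}N^d\!\!\sum_{\epsilon\in\{0,1\}^d}\!\!(-1)^{d-|\epsilon|}\,\Gamma_{\mathbf r}(\epsilon/N,z), \tag{2}
$$

with $N$ running through the integers. For smooth $\Gamma_{\mathbf r}$, the limit is the mixed derivative $\partial_{t_1}\cdots\partial_{t_d}\Gamma_{\mathbf r}(0,z)$.

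**Theorem 2.8.** *Under Assumption 2.2, (L1) and (L2), the limits in (2) exist almost everywhere, and*

$$
\mathcal C(x,o)=\frac1{p(x,o)}\sum_{\mathbf r=(r_0,\dots,r_d)}(-1)^d\int\dot\Gamma_{\mathbf r}(z)\,dz_{\mathcal Z\setminus\mathcal W}, \tag{3}
$$

*where the sum is over all chains. The bias is $\mathcal B=\mathcal A-\mathcal C$.*

*Proof.* See Appendix A.3. ∎

Without hidden confounders, (3) becomes a conditional, nonparametric form of Wright's (1934) path rule. We write $F$ for conditional distribution functions.

**Corollary 2.9.** *Suppose that $\mathcal G$ has no bidirected edges and that the nodes of $\mathcal P$ are scalar. Then, for every $\mathcal O$,*

$$
\mathcal C(x,o)=\mathbb E\Big[\sum_{\pi}\prod_{(k\to j)\in\pi}q_{kj}\,\Big|\,x,o\Big],
\qquad
q_{kj}=-\frac{\partial_{v_k}F(v_j\mid v_{\mathrm{Pa}(j)})}{p(v_j\mid v_{\mathrm{Pa}(j)})}, \tag{4}
$$

*where $\pi$ ranges over the directed paths from $X$ to $Y$.*

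*Proof.* First condition on all variables. Every node of $\mathcal P$ is then an exit, the chains are the paths $\pi$, and (3) is the sum inside (4). Now take the expectation given $(x,o)$. ∎

### 2.3 Higher derivatives and finite contrasts

Let $\mathcal C_n(x,o)=\mathbb E[\nabla_x^nY^x\mid x,o]$, so that $\mathcal C_1=\mathcal C$.

**Theorem 2.10.** *Let $n\ge2$, and require bounded continuous derivatives up to order $n$ in part 3 of Assumption 2.2. The following are equivalent, whether or not interventional distributions are available.*

- *(a) $\mathcal C_n$ is identifiable.*
- *(b) The contrasts $\mathbb E[Y^{x+t}-Y\mid x,o]$ are identifiable, for all $t$ such that $x+t$ is in the range of $X$.*
- *(c) There is no confounded branching, and $\mathcal O$ contains neither a node of $\mathcal P$ nor a descendant of one.*

*Proof.* See Appendix A.4. ∎

The equivalence of (b) and (c) is the continuous analogue of what the counterfactual algorithms of Section 1.1 give. The new point is (a): the additional identification in Theorem 2.3 occurs at first order and at no other.

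## 3 Examples

All mediators in this section are scalar. To shorten the formulas, we assume that derivatives and integrals may be interchanged.

### 3.1 The three elementary biases

With a hidden confounder, $X\to Y$ and $X\leftrightarrow Y$, there is a confounded branching at $X$. The bias is not identifiable.

For overcontrol, take $X\to M\to Y$ and $X\to Y$ with $\mathcal O=\{M\}$. Then (4) gives
$$
\mathcal B(x,m)=\frac{\partial_xF(m\mid x)}{p(m\mid x)}\,\partial_m\mathbb E[Y\mid x,m].
$$

For selection, take $X\to Y$ and $X\to S\leftarrow Y$ with $\mathcal O=\{S\}$. Then
$$
\mathcal B(x,s)=\partial_x\mathbb E[Y\mid x,s]+\mathbb E\Big[\frac{\partial_xF(Y\mid x)}{p(Y\mid x)}\,\Big|\,x,s\Big].
$$

These extend the linear Gaussian expressions of Detommaso et al. (2021) to unknown nonlinear mechanisms.

### 3.2 Several biases at once

In Example 1 the only chain is $(X,M,Y)$, and
$$
\Gamma(t,z)=p(x)\,F(m\mid x+t_1)\,F(y\mid x,m+t_2)\,p(s\mid x,y).
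$$
Therefore
$$
\mathcal C(x,m,s)=\frac{\partial_xF(m\mid x)}{p(m\mid x)}\;\mathbb E\Big[\frac{\partial_mF(Y\mid x,m)}{p(Y\mid x,m)}\,\Big|\,x,m,s\Big].
$$
By Theorem 2.10, the finite contrasts are not identifiable in this graph. Adding the edge $M\leftrightarrow S$ makes $\mathcal C$ unidentifiable too.

### 3.3 The two case studies revisited

The missing-data study of Detommaso et al. (2021) has the graph $X\to V_2\to Y$ with $X\leftrightarrow V_2$. The bias is unidentifiable whether or not $V_2$ is conditioned on. Its value in either case rests on assumptions beyond the graph.

Their statin study has $X\to M\to Y$, $X\to Y$ and $X\to H\leftarrow Y$, together with baseline covariates. If these covariates are measured, (4) applies to every conditioning set. If $M$ and $Y$ also have a hidden common cause, the bias is identifiable exactly when $M\notin\mathcal O$. In particular, one may still condition on the headache $H$.

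## 4 Conclusion and future direction

The causal bias is determined by the data exactly when there is no confounded branching, and it is then given by (1) and (3). The results require continuous mediators and concern population distributions. Efficient estimation of (3) remains open, as do sharp bounds on the bias when the criterion fails.

## A Proofs

We write $\dot Y=\nabla_xY^x|_{x=X}$, so that $\mathcal C(W)=\mathbb E[\dot Y\mid W]$.

### A.1 Proof of Theorem 2.3

The implication (c) ⇒ (a) follows from the "only if" part of Proposition 2.7 and from Theorem 2.8, whose proofs do not use this subsection. The implication (a) ⇒ (b) is immediate. It remains to construct two models from a confounded branching $(\pi,i,\rho)$.

**Reduction to scalar nodes.** In case 4 of Definition 2.1, let $k$ be the predecessor of $i$ on $\pi$. Regard two coordinates of $V_i$ as nodes $i',i''$ that have the parents and children of $i$ and are joined by a bidirected edge. This is permitted because a component of $U_{\mathcal L}$ may be used by $f_i$ alone. Route $\pi$ through $i'$, and replace $\rho$ by $k\to i''$ followed by the rest of $\rho$. This gives a branching at $k$ that falls under case 1.

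For every other node we use one coordinate. Unused coordinates, and nodes outside the ancestral subgraph, are independent uniform noise. We may thus assume that all nodes are scalar and that a bidirected path joins the pair in case 1, 2 or 3. Let $R$ be the node set of this path.

**The two models.** All variables range over $(-1,1)$. Densities are taken relative to the uniform law, and $\langle\cdot\rangle$ denotes the uniform average.

Let $\mathcal T$ consist of the edges of $\pi$ and $\rho$, together with one outgoing edge for each node outside $\pi\cup\rho\cup\mathcal W$. Such an edge exists because the node is an ancestor of $\mathcal W\cup\{Y\}$. In $\mathcal T$, the only directed path from $X$ to $Y$ is $\pi$. Every node off $\pi$ either has exactly one child in $\mathcal T$, or has none and belongs to $\mathcal W$.

To each edge of the bidirected path attach an independent hidden variable, uniform on $(-1,1)$. Let $\sigma_j$ be the product of those attached to edges at $j$, with $\sigma_j=1$ for $j\notin R$. Define

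$$
p_j=1+\sigma_j\mu_j,\qquad \mu_j=\tfrac12\,g_j(v_j)\prod_{(k\to j)\in\mathcal T}h_{kj}(v_k). \tag{5}
$$

All $g_j$ and $h_{kj}$ are the identity function, except for $(g_i,h_{ia},h_{ib})=(g,\alpha,\beta)$. With $\chi(v)=v^2-\frac13$, these three are as follows.

| | $g$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| First model | $\chi$ | $v$ | $v$ |
| Second model, case 1 (pair $a,b$) | $\chi$ | $1$ | $v^2$ |
| Second model, case 2 (pair $i,a$) | $v\chi$ | $1$ | $v$ |
| Second model, case 3 (pair $i,b$) | $v\chi$ | $v$ | $1$ |

If $a$ does not exist, we are in case 3 and $\alpha(v)=v$ in both models. If $b$ does not exist, we are in case 2 and $\beta(v)=v$ in both models.

Each $g_j$ has mean zero, so $p_j$ is a polynomial density with values in $[\frac12,\frac32]$. Let $f_j$ be its quantile function, applied to a uniform $U_j$. This mechanism is smooth, has bounded derivatives of each order, and is invertible in $U_j$. With $G_j(v)=-\int_{-1}^vg_j$, implicit differentiation gives

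$$
p_j\,\partial_{v_k}f_j=\tfrac12\,\sigma_j\,G_j(v_j)\,h'_{kj}(v_k)\prod_{(k'\to j)\in\mathcal T,\ k'\ne k}h_{k'j}(v_{k'}). \tag{6}
$$

**The distributions agree.** For a nonempty proper subset of $R$, some edge of the bidirected path has exactly one endpoint in the subset. The product of the $\sigma_j$ over the subset therefore has mean zero. Over all of $R$, its mean is $3^{1-|R|}$. Hence, for every set of nodes $T$,

$$
\mathbb E_{U_{\mathcal L}}\prod_{j\in T}p_j=\prod_{j\in T\setminus R}(1+\mu_j)\cdot\Big(1+\mathbf 1\{R\subseteq T\}\,3^{1-|R|}\prod_{j\in R}\mu_j\Big). \tag{7}
$$

The two functions that change between the models belong to mechanisms in $R$, and their product does not change. So (7) is the same in both models. Taking $T$ to be the set of nodes not intervened on shows that all observational and interventional distributions agree. In particular, $\mathcal A$ exists and is the same in both models.

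**The effects differ.** Let $\varphi(w)$ be the product of the following factors:

- $v_j$, for each node $j$ off $\pi$ that has no child in $\mathcal T$;
- $\beta(v_i)=v_i$, if $\rho$ has length zero;
- $x$ if $i\ne X$, and $x^3-\frac35x$ if $i=X$.

Put $\tau=\mathbb E[\varphi(W)\dot Y]=\mathbb E[\varphi(W)\mathcal C(W)]$. By the chain rule, $\tau$ is the average of $\varphi$ times one factor per node. The factor is (6) for $j\in\pi\setminus\{X\}$, with $k$ the predecessor of $j$ on $\pi$. It is (5) for every other node.

The constant $1$ can be deleted from each factor of type (5) without changing the average. To see this, proceed in reverse topological order. When a node $j$ off $\pi$ is reached, the rest of the integrand depends on $v_j$ only through a single factor $v_j$, which comes from its child or from $\varphi$. This factor has mean zero. For $j=X$, the corresponding factor is $x$ if $i\ne X$, and $\alpha'(x)\beta(x)(x^3-\frac35x)$ if $i=X$. It also has mean zero, since case 3 is excluded when $i=X$.

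The remaining average factorizes over the nodes. Apart from the constants $\frac12$, each node other than $i$ contributes $\langle v^2\rangle=\frac13$ or $\langle(1-v^2)/2\rangle=\frac13$. The hidden variables contribute $3^{1-|R|}$. Thus $\tau=c\kappa$, where $c>0$ is common to both models and $\kappa$ is the contribution of $i$.

If $i\ne X$, then $\kappa=\langle G_i\alpha'\beta\rangle$. In the first model, $G_i=v(1-v^2)/3$ and $\kappa=2/45$. In the second, $\kappa=0$ in cases 1 and 2, while integration by parts gives $\kappa=\langle v^2\chi\rangle=4/45$ in case 3.

If $i=X$, then $\kappa=\langle g\,\alpha'\beta\,(v^3-\frac35v)\rangle$. This equals $4/175$ in the first model and $0$ in the second.

In every case $\tau$ differs between the models. Hence $\mathcal C$ and $\mathcal B$ differ on a set of positive probability. ∎

A node outside $\{X\}\cup\mathcal P$ enters this construction only through a bounded, centered function with positive variance. The counterexamples therefore persist when such nodes are required to be binary.

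### A.2 Proof of Proposition 2.7

We first prove a claim. *If $j$ and $k$ are proper descendants of $X$ with different labels, then there are disjoint directed paths, from one of them to $Y$ and from the other to $\mathcal W$.*

Suppose first that $\lambda(k)=*$. Then $j\in\mathcal P$ has a path to $Y$ inside $\mathcal P$. The node $k$ has no directed path to $Y$, so it has one to $\mathcal W$, and this path avoids $\mathcal P$. The case $\lambda(j)=*$ is symmetric.

Now let both nodes lie in $\mathcal P$, with $j$ earlier in the order, so that $j\ne Y$. If $j\in\mathcal W$, take the path of length zero at $j$ and any path from $k$ to $Y$. Otherwise $j$ has a child $j'$ with $\lambda(j')\ne\lambda(k)$. Indeed, any child will do if $j$ is not an exit, and an exit outside $\mathcal W\cup\{Y\}$ has children with two different labels. By downward induction on the sum of the two positions in the order, the claim holds for $j'$ and $k$. Neither of the resulting paths contains the earlier node $j$, so we may prepend $j\to j'$. This proves the claim.

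Consequently, two children of $i\in\{X\}\cup\mathcal P$ with different labels are the two successors in some branching at $i$.

Suppose that (L1) fails at an exit $i$, so that $i\ne Y$. Either $i\in\mathcal W$, or $i$ has children with different labels. In both cases there is a branching at $i$, and it falls under case 4.

Suppose that (L2) fails for two children of $i$. Then the claim gives a branching under case 1.

Suppose finally that (L2) fails for $i$ and a child $k$. Then $i$ is $X$ or an exit, and there are four possibilities.

- If $i=X$, then $k\in\mathcal P$. Taking $a=k$ and $\rho$ of length zero gives case 2.
- If $i=Y$, then $k$ has a directed path to $\mathcal W$, which gives case 3.
- If $i\ne X,Y$ has a child with a label other than $\lambda(k)$, then $k$ is a successor in a branching at $i$. This gives case 2 or 3.
- If $i\ne X,Y$ and all its children have the same label, then $i\in\mathcal W$ and $k\in\mathcal P$. Taking $a=k$ and $\rho$ of length zero gives case 2.

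This proves the "only if" part. Conversely, (L1) and (L2) imply identifiability by Theorem 2.8, and the construction in Appendix A.1 then excludes a confounded branching.

Ancestors, districts, $\mathcal P$ and the labels are found by a constant number of graph traversals. Condition (L2) is checked by scanning each list of children with a table indexed by district. ∎

### A.3 Proof of Theorem 2.8

**Step 1: district factors.** Different districts use disjoint sets of components of $U_{\mathcal L}$. Hence
$$
p(v_{\le j})=\prod_D\mathbb E_{U_{\mathcal L}}\prod_{k\in D,\ k\le j}p_k .
$$
Taking successive ratios and multiplying over $j\in D$ gives the factorization of Tian & Pearl (2002):

$$
Q_D=\mathbb E_{U_{\mathcal L}}\prod_{j\in D}p_j\quad\text{almost everywhere}. \tag{8}
$$

Shifts and integrations preserve equality almost everywhere, and (2) uses only countably many shifts. We may therefore work with the right side of (8).

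**Step 2: eliminating $\mathcal N$.** For an exit $r$, let $K_r$ be the set of nodes labelled $r$. Every node of $K_r\setminus\{r\}$ is an ancestor of $r$ and has all its children in $K_r$. Substituting the equations of these nodes gives
$$
V_r=\bar f_r(Z_{<r},U_{\mathcal L},U_{K_r}).
$$
Nodes outside $\mathcal P$ have all their parents in $\mathcal Z$ and keep their mechanisms. Given $U_{\mathcal L}$, the vector $Z$ thus follows a recursive model with independent noises.

Write $\bar p_j$ for the conditional densities in this model, and $\bar F_r$ for the distribution functions of the exits, which are scalar by (L1). Each $\bar p_r$ is a mixture of densities $p_r$, so it is bounded. Each $\bar f_r$ has bounded continuous derivatives with respect to $X$ and the earlier exits. Its other inputs are not descendants of $X$. The chain rule gives

$$
\dot Y=\sum_{\mathbf r}\prod_{l=1}^d\partial_{r_{l-1}}\bar f_{r_l}. \tag{9}
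$$

**Step 3: one mechanism.** We prove the identity of Hoderlein & Mammen (2007) in the form needed here. Let $f(s,U)$ be scalar and continuously differentiable in $s$, with distribution function $F(v\mid s)$. Suppose that $|\partial_sf|$ and the density of $f(s,U)$ are both at most $K$. Then
$$
F(v\mid s')\le F(v+K|s-s'|\mid s)\le F(v\mid s)+K^2|s-s'|,
$$
so $F$ is Lipschitz in $s$. By Fubini's theorem, for almost every $s$ the derivative $\partial_sF(v\mid s)$ exists for almost every $v$.

Let $\psi$ be continuous with compact support, and put $\Psi(y)=\int_{-\infty}^y\psi$. Then $\mathbb E\,\Psi(f(s,U))=\int\psi(v)(1-F(v\mid s))\,dv$. At any $s$ as above, dominated convergence allows us to differentiate both sides:

$$
\mathbb E\big[\psi(f(s,U))\,\partial_sf(s,U)\big]=-\int\psi(v)\,\partial_sF(v\mid s)\,dv. \tag{10}
$$

The two sides therefore define the same finite signed measure, so (10) holds for all bounded measurable $\psi$.

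**Step 4: one chain.** Fix a chain and a bounded measurable $\varphi$, and put $\mathcal Z'=\mathcal Z\setminus\{r_1,\dots,r_d\}$. Condition on $U_{\mathcal L}$ and integrate out the independent noises of Step 2 in reverse order. Use the density $\bar p_j$ at a node of $\mathcal Z'$, and use (10) at $r_l$. The exceptional input values in (10) have probability zero, because $Z$ has a conditional density. We obtain

$$
\mathbb E\Big[\varphi(W)\prod_{l=1}^d\partial_{r_{l-1}}\bar f_{r_l}\Big]
=(-1)^d\int\varphi(w)\,\mathbb E_{U_{\mathcal L}}\Big[\prod_{j\in\mathcal Z'}\bar p_j\prod_{l=1}^d\partial_{r_{l-1}}\bar F_{r_l}\Big]dz. \tag{11}
$$

Fubini's theorem applies because, by (10), $|\partial_{r_{l-1}}\bar F_{r_l}|$ is at most a constant times $\bar p_{r_l}$ almost everywhere.

**Step 5: the integrand is observable.** Suppose that $D$ contains a child of $r_{l-1}$ labelled $r_l$. By (L2), all children of $r_{l-1}$ in $D$ have that label, and $r_{l-1}\notin D$. Across all districts, the shift by $t_l$ therefore acts exactly on the factors $p_j$ with $j\in K_{r_l}$ that have $r_{l-1}$ as a parent.

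Also by (L2), the exit $r_l$ has no child in its own district, since none of its children is labelled $r_l$. The integration in $v_{r_l}$ therefore acts on $p_{r_l}$ alone and turns it into a distribution function.

Multiply the modified factors (8), and combine their expectations using independence across districts. The integral over $v_{\mathcal N}$ separates over the sets $K_r$, so Tonelli's theorem gives

$$
\Gamma_{\mathbf r}(t,z)=\mathbb E_{U_{\mathcal L}}\Big[\prod_{j\in\mathcal Z'}\bar p_j\prod_{l=1}^d\bar F_{r_l}\big(z_{r_l}\mid z_{r_{l-1}}+t_l,\ \dots\big)\Big], \tag{12}
$$

where the omitted arguments are not shifted.

Each $t_l$ occurs in exactly one factor. The difference quotient in (2) is thus the expectation of $\prod_{j\in\mathcal Z'}\bar p_j$ times a product of $d$ ordinary difference quotients. By Step 3, these are uniformly bounded and converge for almost every $(z,u_{\mathcal L})$. By dominated convergence, $\dot\Gamma_{\mathbf r}(z)$ exists for almost every $z$ and equals the inner expectation in (11). Summing (11) over the chains and using (9) proves (3), since $\varphi$ is arbitrary. ∎

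### A.4 Proof of Theorem 2.10

**(c) ⇒ (b).** No node of $\mathcal P$ has a directed path to $\mathcal W$. In the ancestral subgraph, all children of nodes of $\mathcal P$ therefore lie in $\mathcal P$. So $Y$ is the only exit, and $(X,Y)$ is the only chain. Write $z=(z',y)$, where $z'$ collects the nodes outside $\mathcal P$. None of these nodes has a parent in $\mathcal P$, so (12) becomes
$$
\Gamma(t,z)=p(z')\,\mathbb P(Y^{x+t}\le y\mid z').
$$
The difference $Y^{x+t}-Y$ is bounded for each $t$, and hence
$$
\mathbb E[Y^{x+t}-Y\mid z']=\frac1{p(z')}\int\big(\Gamma(0,z)-\Gamma(t,z)\big)\,dy .
$$
Averaging given $(x,o)$ identifies the contrast from the observational distribution.

**(b) ⇒ (a).** Outside one null set of $(x,o)$, the contrasts are determined for all rational $t$, and hence for all $t$ by continuity. The bounds on the derivatives allow us to differentiate $n$ times under the conditional expectation.

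**(a) ⇒ (c).** Suppose that (c) fails. We first find two smooth models on $(-1,1)$ that agree on all observational and interventional distributions and differ in $\mathcal C_1$ or $\mathcal C_2$. If there is a confounded branching, Appendix A.1 provides them.

Otherwise, some node of $\mathcal P$ has a directed path to $\mathcal O$. Choose a path $\pi$ from $X$ to $Y$ through this node, and let $\rho$ be the part of the path to $\mathcal O$ that starts at its last node on $\pi$. This is a branching $(\pi,i,\rho)$ with $i\ne X$.

Use one coordinate per node, with densities relative to the uniform law. Give each node $j\ne X,i$ of $\pi\cup\rho$, with predecessor $k$, the quantile mechanism of $1+\frac12v_jv_k$. Its conditional mean is $v_k/6$. In the first model, all other variables, including $V_i$, are independent uniform noise. The second model differs only at $i$, which uses the quantile mechanism of $1+\frac12\sigma v_iv_k$. Here $k$ is the predecessor of $i$, and $\sigma$ is a hidden variable, uniform on $(-1,1)$, used by no other node.

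In both models $V_i$ is uniform for every value of its parent, so all observational and interventional distributions agree. Let $V_e$ be the last node of $\rho$. After $i$, the two paths use independent noises and have linear conditional means. Hence, for a constant $c_0>0$,
$$
\mathbb E[V_e\,Y^{x'}\mid X=x]=c_0\,\mathbb E[V_i^xV_i^{x'}]=c_0\Big(\tfrac13-\tfrac12\,\mathbb E\big[(V_i^{x'}-V_i^x)^2\big]\Big).
$$
Differentiating twice at $x'=x$ gives
$$
\mathbb E[V_e\,\mathcal C_2(W)\mid X=x]=-c_0\,\mathbb E\big[(\nabla_xV_i^x)^2\big].
$$
This is zero in the first model. It is negative in the second, because every derivative along $\pi$ is almost surely nonzero by (6). So $\mathcal C_2$ differs.

It remains to pass to order $n$. Let $\Delta_k$ be the difference between the values of $\mathcal C_k$ in the two models. For $c\ge2$, re-express the treatment in both models as $\tilde X=\log(X+c)$. The new models are admissible and still agree on all observational and interventional distributions. Since $\partial_{\tilde x}=(x+c)\partial_x$, their effects of order $n$ differ by
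$$
\sum_{k=1}^nS(n,k)\,(x+c)^k\,\Delta_k(x,o),
$$
where $S(n,k)>0$ are the Stirling numbers of the second kind. If $\mathcal C_n$ were identifiable, this sum would vanish almost everywhere for $c=2,\dots,n+1$. The numbers $x+c$ are distinct and nonzero, so this Vandermonde system would force $\Delta_1=\dots=\Delta_n=0$ almost everywhere. This contradicts the choice of the two models. ∎
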